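\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[UKenglish]{babel}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\lr}[1]{\langle #1 \rangle}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\LU}{\mathcal{L}(U)}
\renewcommand{\phi}{\varphi}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\title{The Logic of Rumsfeld Ignorance Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jie Fan asks for an axiomatization of the logic whose only modality is Rumsfeld ignorance. We answer this question over all proper bi-frames, which is Fan's semantics, and over all frames, which is Kit Fine's. In each case we give a complete system of finitely many schemata, one of which is a rule with a freshness condition on variables. We prove that no finite system of schemata without side conditions has the same theorems, even if its rules need only be admissible. We then settle finite axiomatizability, by rules that preserve truth in models, for the fifteen frame classes of the modal cube under Fine's semantics. On six of them Rumsfeld ignorance is impossible, and on eight its logic is not finitely axiomatizable. The remaining class is that of ${\bf S4}$, the system in which Fine works. There seven modal axioms suffice, and they also axiomatize second-order ignorance.
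\end{abstract}

\section{Introduction}

Much recent work in epistemic logic treats ignorance as a primitive notion and asks for its laws. The model case is ignorance whether, which is formally the same as contingency. Its logic has finite axiomatizations over the familiar classes of frames \cite{MR66,Hum95,Kuhn95,Zolin99,HL04,FWD15}, and over topological spaces, where it is the logic of the boundary \cite{Ste08}.

Fine \cite{Fine18} studies ignorance about one's own ignorance. With $\Box$ for knowledge, three of his notions are as follows.
\begin{itemize}
\item[(i)] \emph{First-order ignorance}: $I\phi:=\neg\Box\phi\land\neg\Box\neg\phi$.
\item[(ii)] \emph{Second-order ignorance}: $II\phi$.
\item[(iii)] \emph{Rumsfeld ignorance}: $U\phi:=I\phi\land\neg\Box I\phi$. Here $\phi$ is an `unknown unknown'.
\end{itemize}
Fine shows that in ${\bf S4}$ the last two coincide, that they coincide with ignorance of every higher order, and that one can never know oneself to be in either state. It is natural to ask for all the laws of unknown unknowns.

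Fan \cite{Fan25} takes up this question in a language containing both $I$ and $U$ (written $I^R$ there). By an observation that he credits to Yanjing Wang, $U$ is definable from $I$, so under Fine's semantics this language brings nothing new. Fan therefore interprets the outer $\Box$ in (iii) by a second, larger relation. He axiomatizes the language over the resulting \emph{proper bi-frames}, and over the serial and the reflexive ones, using an infinite family of rules. He leaves open the axiomatization of $U$ as the sole primitive.

This problem is nontrivial under either semantics. The neighbourhood treatment in \cite{Fan23} obtains $U$ from two other primitives. Ding and Yang \cite{DY26} develop a general method of axiomatization for a class of compound modalities which, with their duals, covers most of those in the literature. They single out Rumsfeld ignorance as a natural operator such that neither it nor its dual belongs to that class.

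We prove the following results about the language with $U$ alone.
\begin{enumerate}
\item[(1)] Over all, or all serial, proper bi-frames, and over all, all serial, or all reflexive frames, there is a strongly complete system of finitely many schemata. One rule requires three variables to be fresh (Thm.~\ref{thm.fresh}).
\item[(2)] For each of these classes, and for reflexive proper bi-frames, no finite system of schemata without side conditions proves exactly the valid formulas. This holds even for rules that are merely admissible, and for infinite systems with a bounded number of schematic letters (Thm.~\ref{thm.adm}).
\item[(3)] Over reflexive transitive frames, seven modal axioms with modus ponens and replacement of equivalents are strongly complete (Thm.~\ref{thm.s4}).
\item[(4)] Under Fine's semantics, ${\bf S4}$ is the only system of the modal cube in which Rumsfeld ignorance is both possible and finitely axiomatizable by rules that preserve truth in models (Thm.~\ref{thm.cube}).
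\end{enumerate}
So although $U$ is definable from $I$, the two operators behave very differently. The contrast between (3) and (4) is also delicate. Finite axiomatizability is lost if one gives up positive introspection, and it is lost if one weakens the truth of knowledge to consistency.

Several ideas come from earlier work. Defining $\Box$ locally, with the help of parameters, is the idea behind the almost-definability schema of Fan, Wang and van Ditmarsch \cite{FWD14,FWD15}; see also Pizzi \cite{Pizzi07}. Our axioms G-Con and N-Con express the convexity principle emphasized in \cite{DY26}, applied to \emph{known} unknowns. Rules with fresh variables go back to Gabbay \cite{Gabbay81}. Refuting finite axiomatizability by a nonstandard structure whose small parts are standard is a method familiar from algebraic logic, as in Monk \cite{Monk64}.

Sec.~\ref{sec.syn} fixes the language and the notions of axiomatizability. Sec.~\ref{sec.min} proves (1) and (2). Sec.~\ref{sec.ext} treats transitive frames, symmetric frames and ${\bf S4}$. Sec.~\ref{sec.app} derives (4) and returns to higher-order ignorance, and Sec.~\ref{sec.con} lists what remains open.

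\section{Syntax and Semantics}\label{sec.syn}

Fix a countably infinite set of propositional variables.

\begin{definition}[Language]
The language $\LU$ is given by
$$\phi::=p\mid\neg\phi\mid(\phi\land\phi)\mid U\phi.$$
\end{definition}

A \emph{bi-frame} is a triple $\lr{S,R,R^\bullet}$ in which $R$ and $R^\bullet$ are binary relations on a nonempty set $S$. A \emph{bi-model} adds a valuation. Following \cite{Fan25}, a bi-frame is \emph{proper} if $R\subseteq R^\bullet$, and it is serial, reflexive, and so on, if both relations are. We identify a \emph{frame} with a bi-frame in which $R=R^\bullet$; this gives Fine's semantics. We say that $s$ \emph{sees} $t$ if $sRt$, and write $R(s)$ for the set of states that $s$ sees.

A set $A$ \emph{splits} a set $P$ if $P$ has a member in $A$ and a member outside $A$. It \emph{separates} $a$ and $b$ if it splits $\{a,b\}$.

\begin{definition}[Semantics]
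A \emph{witness for $A$ at $s$} is a state $t\in R^\bullet(s)$ such that $A$ does not split $R(t)$. Put
$$U(A)=\{s\in S\mid A\text{ splits }R(s)\text{ and there is a witness for }A\text{ at }s\}.$$
The truth set $\|\phi\|$ of a formula is defined by the Boolean clauses and $\|U\phi\|=U(\|\phi\|)$. We write $s\vDash\phi$ for $s\in\|\phi\|$. A formula is \emph{valid} on a class $F$ of bi-frames if it is true at every state of every bi-model over $F$.
\end{definition}

We apply the words `splits', `separates' and `witness' to formulas through their truth sets. In the metalanguage we use $\Box$, $\Diamond$ and $I$ for the usual operators of $R$, and $\Box^\bullet$ for the box of $R^\bullet$. The following are immediate.

\begin{fact}\label{fact.basic}\
\begin{itemize}
\item[(i)] If $\phi$ splits $R(s)$ and $s\nvDash U\phi$, then $\phi$ splits $R(t)$ for all $t\in R^\bullet(s)$.
\item[(ii)] If $R(s)\subseteq R(t)$ for all $t\in R^\bullet(s)$, then $s\notin U(A)$ for all $A$.
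\item[(iii)] Adding a loop, in both relations, at each state that sees nothing changes no truth set. So all frames and serial frames have the same logic, and likewise for proper bi-frames.
\item[(iv)] A set separates $a$ and $b$ iff it splits $\{a,b,c\}$ and fails to split at least one of $\{a,c\}$ and $\{b,c\}$.
\end{itemize}
\end{fact}

\begin{definition}[Axiomatizability]
A \emph{schematic rule} is an expression $\theta_1,\dots,\theta_l/\theta_0$ with $l\geq0$ and all $\theta_i\in\LU$; axioms are the case $l=0$. A \emph{calculus} is a set of schematic rules. Its theorems form the least set closed under all substitution instances of its rules. It \emph{axiomatizes} $F$ if its theorems are exactly the formulas valid on $F$.

A rule is \emph{admissible} for $F$ if each instance preserves validity on $F$. It \emph{preserves truth in models} if, for each bi-model over $F$, each instance preserves truth at all states of that bi-model. The logic of $F$ is \emph{finitely axiomatizable} if $F$ is axiomatized by a finite calculus whose rules preserve truth in models.
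\end{definition}

Every rule of a calculus that axiomatizes $F$ is admissible for $F$. The usual modal rules, including all those of \cite{Fan25}, have the stronger property of preserving truth in models.

All our systems contain the following \emph{base}, where TAUT may be replaced by finitely many axioms.
\[
\begin{array}{ll}
\text{TAUT}&\text{all instances of tautologies}\\
\text{U-Equ}&U\phi\lra U\neg\phi\\
\text{U-Top}&\neg U\top\\
\text{MP}&\text{from }\phi\text{ and }\phi\to\psi\text{ infer }\psi\\
\text{RE}&\text{from }\phi\lra\psi\text{ infer }U\phi\lra U\psi
\end{array}
\]
We write $\Gamma\vdash\phi$ if $\vdash\bigwedge\Gamma_0\to\phi$ for some finite $\Gamma_0\subseteq\Gamma$. Every consistent set extends to a maximal consistent set (MCS). The classes in our completeness theorems are first-order definable, so their consequence relations are compact by the standard translation. Hence completeness implies strong completeness.

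\section{Minimal Logic}\label{sec.min}

\subsection{Proof system and soundness}

We first find a condition, expressible in $\LU$, under which $\Diamond$ is definable. For a triple $\alpha=(\alpha_1,\alpha_2,\alpha_3)$ of formulas, define the following, where $\bigwedge$ and $\bigvee$ range over all choices of signs.
\[
\begin{array}{lll}
g(\phi,\psi)&:=&\neg U\phi\land\bigwedge U(\pm\phi\land\pm\psi)\\
G_\alpha&:=&g(\alpha_1,\alpha_2)\lor g(\alpha_1,\alpha_3)\\
\Diamond_\alpha\phi&:=&\bigvee U(\phi\land\pm\alpha_1\land\pm\alpha_2\land\pm\alpha_3)
\end{array}
\]
We call $G_\alpha$ a \emph{guard}. Put also
$$\Box_\alpha\phi:=\neg\Diamond_\alpha\neg\phi,\quad I_\alpha\phi:=\Diamond_\alpha\phi\land\Diamond_\alpha\neg\phi,\quad J_\alpha\phi:=I_\alpha\phi\land\neg U\phi,\quad G^2_\alpha:=G_\alpha\land\Box_\alpha G_\alpha.$$

\begin{proposition}\label{prop.guard}
$\Diamond_\alpha\phi\to\Diamond\phi$ and $G_\alpha\land\Diamond\phi\to\Diamond_\alpha\phi$ hold in every bi-model.
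\end{proposition}

\begin{proof}
The first is clear. For the second, suppose w.l.o.g.\ that $s\vDash g(\alpha_1,\alpha_2)$, and let $s$ see a state $t\vDash\phi$. Let $\gamma=\pm\alpha_1\land\pm\alpha_2$ and $\gamma'=\gamma\land\pm\alpha_3$ be true at $t$. All four combinations of $\alpha_1$ and $\alpha_2$ occur in $R(s)$, so both $\phi\land\gamma'$ and $\alpha_1$ split $R(s)$.

Take a witness $u$ for $\gamma$ at $s$. By Fact~\ref{fact.basic}(i), $\alpha_1$ splits $R(u)$. So $\gamma$, being constant on $R(u)$, is false throughout $R(u)$. Hence $u$ is a witness for $\phi\land\gamma'$, and $s\vDash U(\phi\land\gamma')$.
\end{proof}

With three spare variables $p,q,r$, a guard can be made true everywhere. Let $Q$ be the set of pairs $(v,\ell)$, where $v$ is a truth assignment to $p,q,r$ and $\ell\in\{q,\neg q,r,\neg r\}$ is true under $v$. Let $(v,\ell)$ see $(v',\ell')$ iff $\ell$ is true under $v'$. This relation is reflexive. Given a bi-model $\M$, let $\M^\sharp$ have the states $S\times Q$, with each of its two relations the product of the corresponding relation of $\M$ and the relation of $Q$. The variables $p,q,r$ are evaluated by $v$, and the others as in $\M$. The construction preserves properness, seriality, reflexivity and the equation $R=R^\bullet$.

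\begin{lemma}\label{lem.product}
Let $\M$ be serial and proper.
\begin{itemize}
\item[(i)] $U(A\times Q)=U(A)\times Q$ for all $A\subseteq S$. So formulas without $p,q,r$ have the same truth value at $(s,a)$ in $\M^\sharp$ as at $s$ in $\M$.
\item[(ii)] $G_{pqr}$ is true at every state of $\M^\sharp$.
\end{itemize}
\end{lemma}

\begin{proof}
Item (i) holds because every member of $Q$ sees something. For (ii), consider $(s,(v,\ell))$, where by symmetry $\ell\in\{q,\neg q\}$. We verify $g(p,r)$. Since $p$ splits the set of successors of every state, $Up$ is false everywhere. Our state sees all four combinations of $p$ and $r$. Given one combination, let $\ell'$ be the $r$-literal contradicting it, let $v'$ satisfy $\ell$ and $\ell'$, and let $t\in R(s)$. Then $(t,(v',\ell'))$ is a witness for that combination.
\end{proof}

\begin{definition}
The system $\mathbb{U}$ consists of the base and the following, where $\alpha,\alpha'$ are arbitrary triples of formulas.
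\[
\begin{array}{ll}
\text{G-Add}&G_\alpha\land G_{\alpha'}\to(\Diamond_\alpha(\phi\lor\psi)\lra(\Diamond_{\alpha'}\phi\lor\Diamond_{\alpha'}\psi))\\
\text{G-I}&G_\alpha\land U\phi\to I_\alpha\phi\\
\text{G-Mix}&G^2_\alpha\land I_\alpha\phi\land\Diamond_\alpha\neg I_\alpha\phi\to U\phi\\
\text{G-Con}&G_\alpha\land J_\alpha(\phi\land\chi)\land J_\alpha(\phi\lor\theta)\to\neg U\phi\\
\text{FRESH}&\text{from }G^2_{pqr}\to\phi\text{ infer }\phi,\text{ if }p,q,r\text{ are distinct variables not in }\phi
\end{array}
\]
The system $\mathbb{UK}$ is $\mathbb{U}$ plus G-Wit, and $\mathbb{UT}$ is $\mathbb{UK}$ plus G-T.
\[
\begin{array}{ll}
\text{G-Wit}&G^2_\alpha\land U\phi\to\Diamond_\alpha\neg I_\alpha\phi\\
\text{G-T}&G_\alpha\land\phi\to\Diamond_\alpha\phi
\end{array}
\]
\end{definition}

\begin{proposition}\label{prop.sound}
$\mathbb{U}$, $\mathbb{UK}$ and $\mathbb{UT}$ are sound for proper bi-frames, frames and reflexive frames, respectively.
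\end{proposition}

\begin{proof}
By Prop.~\ref{prop.guard}, under the guards displayed in each axiom the subscripted operators have their ordinary meanings. The axioms then follow from the semantics. G-Mix uses $R\subseteq R^\bullet$, and G-Wit uses $R^\bullet\subseteq R$. G-Con uses Fact~\ref{fact.basic}(i), together with the fact that $\phi$ splits every set split by both $\phi\land\chi$ and $\phi\lor\theta$.

For FRESH, let $\phi$ fail in a bi-model $\M$ over the class. By Fact~\ref{fact.basic}(iii) we may take $\M$ serial. By Lemma~\ref{lem.product} and Prop.~\ref{prop.guard}, $G^2_{pqr}\to\phi$ fails in $\M^\sharp$.
\end{proof}

\subsection{Completeness}

\begin{theorem}\label{thm.fresh}
$\mathbb{U}$ is sound and strongly complete for proper bi-frames, and for serial proper bi-frames. $\mathbb{UK}$ is so for frames, and for serial frames. $\mathbb{UT}$ is so for reflexive frames.
\end{theorem}

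\begin{proof}
By Prop.~\ref{prop.sound}, Fact~\ref{fact.basic}(iii) and compactness, it suffices to satisfy each consistent formula. Let $\Sigma$ be the set of its subformulas. Call an MCS \emph{guarded} if it contains some $G_\alpha$, and \emph{doubly guarded} if it contains some $G^2_\alpha$. By FRESH,
\begin{center}
$(\ast)$\quad every consistent formula belongs to a doubly guarded MCS.
\end{center}

Let $G_\alpha\in x$. By G-Add, the set $\{\phi\mid\Diamond_\alpha\phi\in x\}$ is independent of the guard chosen in $x$, and contains a disjunction iff it contains a disjunct. By the base, it is closed under provable equivalence and omits $\bot$. Write $x\leadsto y$ if the MCS $y$ is included in this set. The usual existence lemma gives
\begin{center}
$\Diamond_\alpha\phi\in x$ iff $\phi\in y$ for some $y$ with $x\leadsto y$.
\end{center}
Put $I(x)=\{\phi\in\Sigma\mid I_\alpha\phi\in x\}$, and call $(x\cap\Sigma,I(x))$ the \emph{profile} of $x$. The profile is fixed by $G_\alpha$ and finitely many other members of $x$. So by $(\ast)$, each guarded MCS shares its profile with a doubly guarded one.

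Let $S_0$ be the set of doubly guarded MCSs, with the canonical valuation. For $x,y\in S_0$, let $xRy$ iff $x\leadsto y'$ for some $y'$ with the same profile as $y$. If $G^2_\alpha\in x$, then every $y'$ with $x\leadsto y'$ contains $G_\alpha$. So the profiles occurring in $R(x)$ are exactly the profiles of these $y'$. Writing $|\phi|=\{x\in S_0\mid\phi\in x\}$, we obtain for $\phi\in\Sigma$:
\begin{itemize}
\item[(a)] $|\phi|$ splits $R(x)$ iff $\phi\in I(x)$;
\item[(b)] $|\phi|$ fails to split $R(y)$ for some $y\in R(x)$ iff $\Diamond_\alpha\neg I_\alpha\phi\in x$.
\end{itemize}
For $\mathbb{UK}$ and $\mathbb{UT}$ take $R^\bullet=R$. Then G-I, G-Mix and G-Wit give $U(|\phi|)=|U\phi|$, and by induction $\|\phi\|=|\phi|$ for $\phi\in\Sigma$. In $\mathbb{UT}$ we have $x\leadsto x$ by G-T, so $R$ is reflexive.

For $\mathbb{U}$, add a state $w_H$ for each $H\subseteq S_0$, with $R(w_H)=R^\bullet(w_H)=H$ and any valuation. For $x\in S_0$, let $R^\bullet(x)$ consist of $R(x)$ and those $w_H$ such that $|\chi|$ splits $H$ for every $\chi\in I(x)$ with $U\chi\notin x$. This bi-model is proper. No state sees a new state, so for the induction it suffices to show that $x\in U(|\phi|)$ iff $U\phi\in x$, for $x\in S_0$ and $\phi\in\Sigma$.

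Suppose $U\phi\notin x$ and $|\phi|$ splits $R(x)$. By (a), (b) and G-Mix there is no witness in $R(x)$, and by construction no new state is a witness.

Suppose $U\phi\in x$. By G-I and (a), $|\phi|$ splits $R(x)$. If $w_{|\phi|}$ or $w_{|\neg\phi|}$ is in $R^\bullet(x)$, it is a witness. Otherwise, since $\vdash J_\alpha\chi\lra J_\alpha\neg\chi$, there are $\theta$ and $\chi$ with $J_\alpha\theta,J_\alpha\chi\in x$ and $|\chi|\subseteq|\phi|\subseteq|\theta|$. By $(\ast)$, $\vdash\chi\to\phi$ and $\vdash\phi\to\theta$. Then RE and G-Con give $\neg U\phi\in x$, a contradiction.

In each case $(\ast)$ shows that the given formula is satisfied.
\end{proof}

\subsection{The side condition cannot be removed}

\begin{theorem}\label{thm.adm}
Let $F$ be the class of all, all serial, or all reflexive frames, or the corresponding class of proper bi-frames. For no $k$ is $F$ axiomatized by a calculus each of whose rules contains at most $k$ variables. In particular, no finite calculus axiomatizes $F$.
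\end{theorem}

We begin with the laws that escape such a calculus. Given a finite family of distinct variables $p_h$, put $\lambda_h=p_h\land\bigwedge_{h'\neq h}\neg p_{h'}$. These formulas are pairwise incompatible. For $n\geq3$ and the family $p_0,\dots,p_n$, let $i,j$ range over $1,\dots,n$ and put
$$\eta=\bigwedge_i(\neg U\lambda_i\land U(\lambda_0\lor\lambda_i)),\qquad\beta_i=\bigvee_{j\neq i}\lambda_j,\qquad\Theta_n=\Big(U\eta\land\bigwedge_iU\lambda_i\Big)\to\bigvee_iU\beta_i.$$

\begin{proposition}\label{prop.theta}
$\Theta_n$ is valid on all proper bi-frames.
\end{proposition}

\begin{proof}
Let the antecedent hold at $s$. Then $s$ sees some $t\vDash\eta$. Suppose $t$ sees a $\lambda_i$-state and a $\lambda_j$-state with $i\neq j$. By Fact~\ref{fact.basic}(i), every $u\in R^\bullet(t)$ also sees states of both kinds. Then $\lambda_0\lor\lambda_i$ has no witness at $t$, contrary to $\eta$.

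So some $\beta_i$ is false throughout $R(t)$, and by properness $t$ is a witness for $\beta_i$ at $s$. Since $s$ sees a $\lambda_j$-state for every $j$, the formula $\beta_i$ splits $R(s)$.
\end{proof}

For the rest of this subsection fix $k$, and $n\geq3$ with $n>2^k$. By Fact~\ref{fact.basic}(iii) we may assume that $F$ is one of the serial or reflexive classes.

The \emph{labels} are $\star,0,1,\dots,n$. For a set $P$ of labels, the \emph{cluster} $[P]$ has one state for each label in $P$, and these states all see themselves and each other. Different clusters are disjoint. For $0\leq h\leq n$, the variable $p_h$ is true exactly at the states labelled $h$. All other variables are false.

Let $\G$ be the reflexive model, with $R=R^\bullet$, consisting of the \emph{large} clusters $[0,i,j]$ for $i<j$ and the clusters $[0,i]$ and $[\star,i]$. In addition, the state $y_i$ of $[\star,i]$ labelled $\star$ sees both states of $[0,i]$. There are no other arrows. Let $Y$ be the union of the large clusters.

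By Fact~\ref{fact.basic}(ii), no $U\phi$ is true at a state of $\G$ other than the $y_i$. By induction and Fact~\ref{fact.basic}(iv), truth in $\G$ depends only on labels, and $y_i\vDash U\phi$ iff $\phi$ separates the labels $\star$ and $0$. Thus no formula reveals which label $i$ the state $y_i$ sees. Let $\KK$ be the set of formulas that split every large cluster.

\begin{definition}
A \emph{marked model} is a bi-model over $F$ with a set $X$ of \emph{marked} states. \emph{Forcing} is defined like truth, except that $U\chi$ is never forced at a marked state when $\chi\in\KK$. In a marked model, splitting and witnesses refer to forcing.

Let $\Sigma$ be a finite set of formulas closed under subformulas. A state is a \emph{copy} of a label $h$ if it forces exactly those members of $\Sigma$ that are true at $h$ in $\G$. A state $s$ is \emph{rich} if it sees a copy of each of $0,\dots,n$, and every $\chi\in\Sigma\setminus\KK$ has a witness at $s$ belonging to $R(s)$. The marked model is \emph{$\Sigma$-regular} if each marked state is rich and sees only rich states and copies of labels.

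Let $\TT$ be the set of formulas $\phi$ such that, for some $\Sigma$, $\phi$ is forced everywhere in every $\Sigma$-regular marked model.
\end{definition}

Note that if $\Sigma\subseteq\Sigma'$, then $\Sigma'$-regularity implies $\Sigma$-regularity.

\begin{lemma}\label{lem.notinT}
$\Theta_n\notin\TT$.
\end{lemma}

\begin{proof}
Add to $\G$ a state $x$ with $R(x)=R^\bullet(x)=\{x,y_1\}\cup Y$, and mark only $x$. The result is $\Sigma$-regular for every $\Sigma$. The formula $\eta$ holds at $y_1$ and fails throughout $Y$. Each $\lambda_i$ holds somewhere in $Y$ and fails throughout some large cluster, as $n\geq3$. So none of these formulas is in $\KK$, and $x$ forces $U\eta$ and all $U\lambda_i$. But every $\beta_i$ is in $\KK$, so $x$ forces no $U\beta_i$.
\end{proof}

To show that $\TT$ is closed under admissible rules, we shall describe marked states by a formula of $\LU$. A \emph{condition} is an expression built from literals and $\top$ by $\land,\lor,\Diamond,\Box$ and $\blacklozenge$, where $\blacklozenge\pi$ means $\Diamond\pi\land\Box^\bullet\Diamond\pi$. Conditions are evaluated in the ordinary way, ignoring marks.

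\begin{lemma}\label{lem.surrogate}
For each condition $\pi$ without $p,q,r$ there is $\pi^\circ\in\LU$ such that
\begin{itemize}
\item[(i)] $\pi^\circ$ implies $\pi$ in every bi-model;
\item[(ii)] if $\M$ is serial and proper, then $\M^\sharp,(s,a)\vDash\pi^\circ$ iff $\M,s\vDash\pi$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $^\circ$ fix literals and $\top$, commute with $\land$ and $\lor$, and satisfy
$$(\Diamond\pi)^\circ=\Diamond_{pqr}\pi^\circ,\qquad(\Box\pi)^\circ=G_{pqr}\land\Box_{pqr}\pi^\circ,\qquad(\blacklozenge\pi)^\circ=J_{pqr}(\pi^\circ\land p).$$
Both claims follow by induction from Prop.~\ref{prop.guard} and Lemma~\ref{lem.product}. In the case of $\blacklozenge$, item (i) uses Fact~\ref{fact.basic}(i). Item (ii) uses the fact that $\pi^\circ\land p$ splits the set of successors of $(t,b)$ iff $\M,t\vDash\Diamond\pi$.
\end{proof}

\begin{lemma}\label{lem.closed}
$\TT$ is closed under all instances of every rule that is admissible for $F$ and contains at most $k$ variables.
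\end{lemma}

\begin{proof}
Let $\theta_1,\dots,\theta_l/\theta_0$ be such a rule, and let $\sigma$ be a substitution with $\sigma\theta_1,\dots,\sigma\theta_l\in\TT$. Choose one $\Sigma$ that establishes all these memberships and contains $\sigma\theta_0,\dots,\sigma\theta_l$. We show that $\sigma\theta_0$ is forced everywhere in every $\Sigma$-regular marked model.

As $n>2^k$, there are labels $i\neq j$ in $\{1,\dots,n\}$ that agree in $\G$ on the $\sigma$-images of all variables of the rule. No $U\phi$ is true at either label, so they agree on $\sigma\theta$ for every subformula $\theta$ of the rule. Let $\KK_0$ consist of the members of $\Sigma\cap\KK$ that do not separate $i$ and $j$. Each member of $\KK_0$ splits $[0,i,j]$, and therefore splits $[0,i]$.

\smallskip\noindent\emph{Step 1: describing marked states.}
Choose distinct variables $m,p,q,r$ that do not occur in $\Sigma$ and differ from $p_0,\dots,p_n$. For $\chi\in\Sigma$ define conditions $\chi^+$ and $\chi^-$. If $\chi$ is a variable they are $\chi$ and $\neg\chi$. Further,
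\[
\begin{array}{l}
(\neg\chi)^\pm=\chi^\mp,\qquad(\chi\land\xi)^+=\chi^+\land\xi^+,\qquad(\chi\land\xi)^-=\chi^-\lor\xi^-,\\[2pt]
(U\chi)^+=\neg m\land\Diamond\chi^+\land\Diamond\chi^-\land\Diamond(\Box\chi^+\lor\Box\chi^-),\\[2pt]
(U\chi)^-=\Box\chi^+\lor\Box\chi^-\lor(\blacklozenge\chi^+\land\blacklozenge\chi^-).
\end{array}
\]
Induction on $\chi$ gives two properties, the first using properness.
\begin{itemize}
\item[(a)] In a marked model with $m$ true at all marked states, $\chi$ is forced wherever $\chi^+$ holds, and is not forced wherever $\chi^-$ holds.
\item[(b)] In $\G$, $\chi^+$ is equivalent to $\chi$, and $\chi^-$ to $\neg\chi$.
\end{itemize}
For each label $h$, let $\delta_h$ be the conjunction of all $\chi^+$ with $\chi\in\Sigma$ true at $h$, and all $\chi^-$ with $\chi\in\Sigma$ false at $h$. Put
\begin{align*}
\rho&=\bigwedge_{h=0}^n\Diamond\delta_h\land\bigwedge_{\chi\in\Sigma\setminus\KK}\Diamond(\Box\chi^+\lor\Box\chi^-),\\
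\pi&=m\land\rho\land\Box\Big(\rho\lor\delta_\star\lor\bigvee_{h=0}^n\delta_h\Big)\land\bigwedge_{\chi\in\KK_0}(\blacklozenge\chi^+\land\blacklozenge\chi^-),
\end{align*}
and $\mu=\pi^\circ$. Let the translation $^\dagger$ of $\LU$ into itself fix variables, commute with the Boolean connectives, and satisfy
$$(U\chi)^\dagger=U\chi^\dagger\land\neg\mu\ \text{ if }\chi\in\KK,\qquad(U\chi)^\dagger=U\chi^\dagger\ \text{ otherwise}.$$

\smallskip\noindent\emph{Step 2: $(\sigma\theta_0)^\dagger$ is valid on $F$.}
Take any bi-model over $F$ and mark the states where $\mu$ is true. Then $\chi$ is forced exactly where $\chi^\dagger$ is true. By Lemma~\ref{lem.surrogate}(i), all marked states satisfy $\pi$, and in particular $m$. By (a), states satisfying $\delta_h$ are copies of $h$, and states satisfying $\rho$ are rich. So the marked model is $\Sigma$-regular. It follows that $(\sigma\theta_1)^\dagger,\dots,(\sigma\theta_l)^\dagger$ are valid on $F$.

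By (a) and the last conjunct of $\pi$, the formula $\mu\to\neg U\chi^\dagger$ is valid on $F$ for each $\chi\in\KK_0$. Now let $\chi=\sigma\theta$ for a subformula $\theta$ of the rule. Either $\chi\notin\KK$ or $\chi\in\KK_0$, so in both cases $(U\chi)^\dagger\lra U\chi^\dagger$ is valid. Define the substitution $\tau$ by $\tau(v)=(\sigma v)^\dagger$ for each variable $v$. By induction, $\tau\theta\lra(\sigma\theta)^\dagger$ is valid for all subformulas $\theta$ of the rule. Hence $\tau\theta_1,\dots,\tau\theta_l$ are valid. By admissibility so is $\tau\theta_0$, and so is $(\sigma\theta_0)^\dagger$.

\smallskip\noindent\emph{Step 3: returning to an arbitrary regular model.}
Let $(\M,X)$ be $\Sigma$-regular. Throughout this step, `rich' and `copy' refer to $(\M,X)$. Form $\M'$ from the disjoint union of $\M$ and $\G$ by making $m$ true exactly on $X$, and changing both relations as follows:
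\begin{itemize}
\item delete all arrows from marked states to non-rich states;
\item add arrows from every rich state to all states of $Y$;
\item add an arrow to $y_i$ from each marked state that saw a copy of $\star$.
\end{itemize}
Marked states are rich, so no loop is deleted, and $\M'$ is a bi-model over $F$. The submodel $\G$ is generated and has no marked states.

We claim that the states of $\M$ force the same members of $\Sigma$ in $(\M',X)$ as in $(\M,X)$. Consider the inductive step for $U\chi$ at a state $s$. Every added successor carries a label of which $s$ already saw a copy. Every deleted $R$-successor was a copy of a label, and a state with that label has been added. Hence whether $\chi$ splits $R(s)$ is unchanged, for every state $s$ of $\M$. This settles the case where $s$ is not rich, since its successors are unchanged. Let $s$ be rich. If $\chi\notin\KK$, there was a witness before, and there is now one in $Y$. If $\chi\in\KK$ and $s$ is marked, $U\chi$ is forced in neither model. If $\chi\in\KK$ and $s$ is unmarked, no successor was deleted, and no added successor is a witness. This proves the claim.

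Next, $\pi$ holds in $\M'$ exactly on $X$. It fails outside $X$ because of $m$. Let $x\in X$. The state $x$ is rich, and each of its $R^\bullet$-successors in $\M'$ is rich or belongs to $Y\cup\{y_i\}$. Rich states now see all of $Y$, so they satisfy $\rho$ by (b). Also by (b), each state of $\G$ satisfies some $\delta_h$. Finally, $x$ and each of its $R^\bullet$-successors see the whole of a large cluster or of $[0,i]$, and these clusters are split by all members of $\KK_0$. So $x\vDash\pi$.

By Lemma~\ref{lem.surrogate}(ii), $\mu$ holds in $(\M')^\sharp$ exactly on $X\times Q$. By Step 2, $\sigma\theta_0$ is forced everywhere in $((\M')^\sharp,X\times Q)$. By Lemma~\ref{lem.product}(i) it is forced everywhere in $(\M',X)$, and by the claim everywhere in $(\M,X)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm.adm}]
If such a calculus axiomatized $F$, its rules would be admissible. By Lemma~\ref{lem.closed}, all its theorems would lie in $\TT$. But $\Theta_n$ is valid by Prop.~\ref{prop.theta}, and is not in $\TT$ by Lemma~\ref{lem.notinT}.
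\end{proof}

\section{Extensions}\label{sec.ext}

The product $\M^\sharp$ preserves neither transitivity nor symmetry. For those properties we use the following criterion. We shall apply it to bi-models that are \emph{not} proper.

\begin{lemma}\label{lem.criterion}
Let $F$ be a class of bi-frames. Suppose that for each $k$ there is a bi-model $\M$ such that
\begin{itemize}
\item[(i)] some formula valid on $F$ is false somewhere in $\M$;
\item[(ii)] for any $k$ truth sets of $\M$, there is a member of $F$ with the same states whose operation $U$ agrees with that of $\M$ on these sets.
\end{itemize}
Then the logic of $F$ is not finitely axiomatizable.
\end{lemma}

\begin{proof}
Take a finite calculus whose rules preserve truth in models over $F$. Let $k$ bound the number of subformulas of each rule, and let $\M$ be as stated. Given a rule and a substitution $\sigma$, apply (ii) to the sets $\|\sigma\theta\|$, for $\theta$ a subformula of the rule. On the resulting bi-frame, give each variable $v$ the value $\|\sigma v\|$. By induction, each such $\theta$ has the same truth set there as $\sigma\theta$ has in $\M$. So the $\sigma$-instance of the rule preserves truth at all states of $\M$. Hence all theorems are true throughout $\M$, and by (i) the calculus is incomplete.
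\end{proof}

\subsection{Transitive logics}

\begin{theorem}\label{thm.trans}
If a class of proper bi-frames contains all finite serial transitive frames, then its logic is not finitely axiomatizable.
\end{theorem}

\begin{proof}
Given $k$, take $n\geq3$ with $n>2^k$. We use labels and clusters as before. The states are those of the clusters $[0,i]$, $[\star,i]$, $[0,i,j]$ and $[\star,i,j]$, for distinct $i,j\in\{1,\dots,n\}$, together with two states $x,y$ at which no variable is true. Let $Z$ be the union of the three-element clusters. In the frame $\mathcal{F}_i$, each cluster state sees just its own cluster, and
$$R_i(y)=[0,i]\cup[\star,i],\qquad R_i(x)=\{y\}\cup R_i(y)\cup Z.$$
Each $\mathcal{F}_i$ is serial and transitive. Let $\M$ have $R=R_1$, and let $R^\bullet$ agree with $R_1$ except that $R^\bullet(x)=Z$.

No $U\phi$ holds at a cluster state, so truth at cluster states depends only on labels. Let $A$ be a truth set of $\M$. By Fact~\ref{fact.basic}(iv), both in $\M$ and in every $\mathcal{F}_i$, we have $y\in U(A)$ iff $A$ separates the labels $0$ and $\star$.

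In particular $y\vDash\eta$, while $\eta$ fails throughout $Z$. So $\M,x\vDash U\eta$. Also $\M,x\vDash U\lambda_i$ for all $i$, as $n\geq3$. Each $\beta_i$ splits every three-element cluster, so $\M,x\nvDash U\beta_i$. Thus $\Theta_n$ fails at $x$, and Prop.~\ref{prop.theta} gives (i) of Lemma~\ref{lem.criterion}.

Given $k$ truth sets, choose labels $i\neq j$ in $\{1,\dots,n\}$ separated by none of them. We check (ii) for $\mathcal{F}_i$. Let $A$ be one of the sets. Only the state $x$ remains to be considered. As $Z$ contains all labels, $A$ splits $R_i(x)$ iff it splits $R_1(x)$. Suppose $A$ has a witness at $x$ in $\mathcal{F}_i$ that lies outside $Z$. Then $A$ fails to split $[0,i]$ or $[\star,i]$. So it fails to split $[0,i,j]$ or $[\star,i,j]$, and has a witness in $Z$ too. Hence $\M$ and $\mathcal{F}_i$ agree on whether $x\in U(A)$.
\end{proof}

\subsection{Symmetric logics}

\begin{theorem}\label{thm.sym}
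If a class of proper bi-frames contains all finite reflexive symmetric frames, then its logic is not finitely axiomatizable.
\end{theorem}

\begin{proof}
Given $k$, take $n\geq3$ with $n>2^k$. Consider the graph with vertices $u_1,\dots,u_n$ and $z_{ij}$ for $i<j$, in which $z_{ij}$ is joined just to $u_i$ and $u_j$, and there are no other edges. Let $\Gamma$ consist of two disjoint copies of this graph. It has no triangle, and each vertex has at least two neighbours. We regard edges as two-element sets.

\smallskip\noindent\emph{A valid formula.}
Form the formulas $\lambda_h$ from variables $p_h$ indexed by the vertices, and let $q$ be a further variable. For each vertex $h$ choose distinct neighbours $h_1,h_2$. Let $\nu_h$ be the disjunction of all $\lambda_{h'}$ with $h'\neq h$ and $h'$ not adjacent to $h$. With $e$ ranging over edges, put
\begin{align*}
\eta_h&=\lambda_h\land\neg U\nu_h\land U(\nu_h\lor\lambda_{h_1})\land\neg U(\nu_h\lor\lambda_{h_1}\lor\lambda_h)\land U\lambda_{h_2},\\
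\kappa&=q\land\bigwedge_h\neg U\lambda_h,\qquad\qquad\gamma_e=\bigvee_{h\notin e}\eta_h,\\
\Xi_n&=\Big(U\kappa\land\bigwedge_hU\eta_h\Big)\to\bigvee_eU\gamma_e.
\end{align*}
We show that $\Xi_n$ is valid on proper bi-frames.

First, a state $t\vDash\eta_h$ sees no $\nu_h$-state. Otherwise, as $t$ also sees a $\lambda_{h_2}$-state, both $\nu_h$ and $\nu_h\lor\lambda_{h_1}\lor\lambda_h$ split $R(t)$. By Fact~\ref{fact.basic}(i), they split $R(u)$ for every $u\in R^\bullet(t)$. Then so does $\nu_h\lor\lambda_{h_1}$, contrary to $\eta_h$.

Next let $t\vDash\kappa$, and suppose $t$ sees an $\eta_h$-state and an $\eta_{h'}$-state, with $h,h'$ distinct and not adjacent. Then $\lambda_{h'}$ splits $R(t)$, and the $\eta_h$-state is a witness for it, contrary to $\kappa$. So the vertices $h$ with $t\vDash\Diamond\eta_h$ are pairwise adjacent, and they all belong to one edge $e$. Thus $\gamma_e$ is false throughout $R(t)$.

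If the antecedent of $\Xi_n$ holds at $s$, then $s$ sees such a $t$, which is a witness for $\gamma_e$. Also $s$ sees an $\eta_h$-state for every $h$, so $\gamma_e$ splits $R(s)$. Hence $s\vDash U\gamma_e$.

\smallskip\noindent\emph{The bi-model.}
The states of $\M$ are the vertices of $\Gamma$, its edges, and two states $x,c$. Let $R$ be the least reflexive symmetric relation that relates adjacent vertices, relates each edge to its two ends, and relates $x$ to $c$ and to every vertex. Let $R^\bullet=R\setminus\{(x,c)\}$. Make $p_h$ true just at $h$, and $q$ true just at $c$ and at the edges of the first copy. All other variables are false. By Fact~\ref{fact.basic}(ii), no $U\phi$ holds at $c$ or at an edge. So $c$ and the edges of the first copy satisfy the same formulas.

We have $h\vDash\eta_h$. Indeed, $\nu_h$ is false throughout $R(h)$. The formulas $\nu_h\lor\lambda_{h_1}$ and $\lambda_{h_2}$ split $R(h)$, with the edges $\{h,h_2\}$ and $\{h,h_1\}$ as respective witnesses. Every successor of $h$ sees $h$ and some state that is not a vertex, so $\nu_h\lor\lambda_{h_1}\lor\lambda_h$ has no witness. Thus $\|\eta_h\|=\{h\}$.

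Now $x\vDash U\eta_h$, since any vertex of the other copy is a witness. Also $x\vDash U\kappa$, since $\kappa$ separates $c$ and $x$, and any vertex of the second copy is a witness. But each member of $R^\bullet(x)$ sees $x$ and at least three vertices, so no $\gamma_e$ has a witness at $x$. Hence $\Xi_n$ fails at $x$, which gives (i) of Lemma~\ref{lem.criterion}.

Given $k$ truth sets, choose $u_i,u_j$ in the first copy, with $i<j$, separated by none of them. Let $R'$ be $R$ with $c$ also related, in both directions, to $u_i$ and $z_{ij}$. We check (ii) for the reflexive symmetric frame with relation $R'$. Let $A$ be one of the sets.

The members of $R'(c)=\{c,x,u_i,z_{ij}\}$ are pairwise related, so $c\notin U(A)$ in this frame, as in $\M$. Let $t\neq c$. Then $A$ splits $R'(t)$ iff it splits $R(t)$, because $u_i$ and $z_{ij}$ already see an edge of the first copy. Moreover $R'(t)\setminus\{c\}=R^\bullet(t)$. So the only possible new witness is $c$, at $t\in\{x,u_i,z_{ij}\}$. But if $A$ does not split $R'(c)$, then it does not split $R(z_{ij})$, which consists of $x,u_i,u_j,z_{ij}$ and two edges of the first copy. In that case $z_{ij}$ is already a witness at $t$ in $\M$. This proves (ii).
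\end{proof}

\subsection{The logic over S4}

In this subsection models are reflexive and transitive, with $R=R^\bullet$. Put
$$W_\psi\phi:=U\psi\land\neg U\phi\land U(\phi\lra U\psi),\qquad N_\psi\phi:=U\psi\land\neg U\phi\land\neg U(\phi\lra U\psi).$$
Item (iii) below shows that a single unknown unknown $\psi$ suffices to express both `one knows whether $\phi$' and `$\phi$ is a known unknown'.

\begin{proposition}\label{prop.s4}
In every reflexive transitive model:
\begin{itemize}
\item[(i)] $\neg U\psi\to\Box\neg U\psi$ and $\Diamond\Box(\neg U\psi\land\neg U\chi)$ hold everywhere;
\item[(ii)] if $\phi$ and $\phi'$ agree wherever $U\chi$ is false, then $\Box I\phi\lra\Box I\phi'$ holds everywhere;
\item[(iii)] $W_\psi\phi\lra(U\psi\land\neg I\phi)$ and $N_\psi\phi\lra(U\psi\land\Box I\phi)$ hold everywhere.
\end{itemize}
\end{proposition}

\begin{proof}
For (i), $\neg U\psi$ is equivalent to $\Box\psi\lor\Box\neg\psi\lor\Box I\psi$, and so passes to successors. Every state sees a state where $U\psi$ is false, namely itself or a witness for $\psi$. Apply this for $\psi$ and then for $\chi$.

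For (ii), let $s\vDash\Box I\phi$ and $sRt$. By (i), $t$ sees some $u\vDash\Box\neg U\chi$. As $\phi$ splits $R(u)$, so does $\phi'$. Hence $\phi'$ splits $R(t)\supseteq R(u)$. The converse is symmetric.

For (iii), let $s\vDash U\psi\land\neg U\phi$; in all other cases both sides of both equivalences are false. Exactly one of $\neg I\phi$ and $\Box I\phi$ holds at $s$. In the first case, $\phi\lra U\psi$ agrees on $R(s)$ with $U\psi$ or with its negation. As $s\vDash UU\psi$ by (i) and reflexivity, we get $s\vDash U(\phi\lra U\psi)$. In the second case, $\phi\lra U\psi$ agrees with $\neg\phi$ wherever $U\psi$ is false. So $s\vDash\Box I(\phi\lra U\psi)$ by (ii), and $s\nvDash U(\phi\lra U\psi)$.
\end{proof}

\begin{definition}
The system $\mathbb{US}4$ consists of the base, with its two modal axioms, and the following five.
\[
\begin{array}{ll}
\text{U-4}&UU\phi\to U\phi\\
\text{U-T}&\phi\land(U\psi\lor U\chi)\to U(\phi\land(U\psi\lor U\chi))\\
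\text{W-Sub}&\phi\land W_\psi\phi\to\neg U(U(\phi\land\chi)\lra U\chi)\\
\text{N-Inv}&N_\psi\phi\lra N_\psi(\phi\lor U\chi)\\
\text{N-Con}&N_\psi(\phi\land\chi)\land N_\psi(\phi\lor\theta)\to\neg U\phi
\end{array}
\]
\end{definition}

\begin{proposition}\label{prop.s4sound}
$\mathbb{US}4$ is sound for reflexive transitive frames.
\end{proposition}

\begin{proof}
We use Prop.~\ref{prop.s4}. U-4 follows from the first part of (i), and U-T from the second part and reflexivity. By (iii), the antecedent of W-Sub implies $\Box\phi$, and hence by transitivity $\Box(U(\phi\land\chi)\lra U\chi)$. N-Inv follows from (ii) and (iii). N-Con follows from (iii), since $I(\phi\land\chi)\land I(\phi\lor\theta)$ implies $I\phi$.
\end{proof}

We turn to completeness. Call $\delta$ \emph{thin} if $\vdash\delta\to U\psi$ for some $\psi$. By U-T and RE, thin formulas are closed under disjunction, and $\vdash\delta\to U\delta$ for every thin $\delta$. Call an MCS \emph{active} if it contains some $U\psi$, and \emph{inactive} otherwise. For active $x$ put
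\begin{align*}
B_x&=\{\phi\mid(U(\phi\land\chi)\lra U\chi)\in x\text{ for all }\chi\},\\
C_x&=\{\phi\mid U\phi\notin x,\ \phi\notin B_x,\ \neg\phi\notin B_x\},\\
D_x&=\{\phi\mid\ \vdash\beta\land\neg U\theta\to\phi\text{ for some }\beta\in B_x\text{ and some }\theta\}.
\end{align*}
The set $B_x$ will consist of what is known at $x$, and $C_x$ of the known unknowns. By RE,
\begin{center}
$(\ast\ast)$\quad if $\beta\in B_x$ and $\vdash\beta\to(\chi\lra\chi')$, then $U\chi\in x$ iff $U\chi'\in x$.
\end{center}
It follows that $B_x$ is a filter: it contains $\top$ and is closed under conjunction and provable consequence. So is $D_x$, as thin formulas are closed under disjunction. The set $C_x$ is closed under negation and contains neither $\top$ nor $\bot$.

\begin{lemma}\label{lem.s4}
Let $U\psi\in x$.
\begin{itemize}
\item[(a)] $B_x\subseteq x$.
\item[(b)] $\phi\in B_x$ iff $\phi\land W_\psi\phi\in x$; and $\phi\in C_x$ iff $N_\psi\phi\in x$.
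\item[(c)] If $(\phi\lra\phi')\in D_x$, then $\phi\in C_x$ iff $\phi'\in C_x$.
\item[(d)] If $\delta$ is thin and $U\delta\notin x$, then $\neg\delta\in B_x$.
\item[(e)] $D_x$ is consistent.
\item[(f)] If $y$ is active and $B_x\subseteq y$, then $B_x\subseteq B_y$ and $C_x\subseteq C_y$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose $\phi\in B_x$ and $\phi\notin x$. The thin formula $\neg\phi\land U\psi$ is in $x$, and hence so is $U(\neg\phi\land U\psi)$. By $(\ast\ast)$, $U\bot\in x$, contrary to U-Top and U-Equ.

(b) Let $\phi\in B_x$. Then $\phi\in x$ by (a). We have $U\top\notin x$, and $UU\psi\in x$ because $U\psi$ is thin. By $(\ast\ast)$ these give $U\phi\notin x$ and $U(\phi\lra U\psi)\in x$.

Conversely, let $\phi\land W_\psi\phi\in x$, and let $\varepsilon$ be $U(\phi\land\chi)\lra U\chi$ for any $\chi$. By W-Sub and U-Equ, $U\neg\varepsilon\notin x$. Since $\neg\varepsilon$ implies $U(\phi\land\chi)\lor U\chi$, it is thin. So $\varepsilon\in x$, and $\phi\in B_x$.

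As $\vdash W_\psi\phi\lra W_\psi\neg\phi$, it follows that $W_\psi\phi\in x$ iff one of $\phi,\neg\phi$ is in $B_x$. This gives the second claim.

(c) For some $\beta\in B_x$ and some $\theta$, we have $\vdash\beta\to((\phi\lor U\theta)\lra(\phi'\lor U\theta))$. By $(\ast\ast)$, $N_\psi(\phi\lor U\theta)\in x$ iff $N_\psi(\phi'\lor U\theta)\in x$. Now use N-Inv and (b).

(d) We have $(\delta\lra\bot)\in D_x$, so $\delta\notin C_x$ by (c). Hence $\delta$ or $\neg\delta$ is in $B_x$. The first would give $\delta\in x$ by (a), and so $U\delta\in x$.

(e) Otherwise $U\theta\in B_x$ for some $\theta$. By (b), $U\theta\in x$ and $UU\theta\notin x$. This is impossible, as $U\theta$ is thin.

(f) Let $\phi\in B_x$, and let $\varepsilon$ be as in (b). By (b) and W-Sub, $U\neg\varepsilon\notin x$. By (d), $\varepsilon\in B_x\subseteq y$. As $\chi$ was arbitrary, $\phi\in B_y$.

Next, if $U\chi\notin x$, then $UU\chi\notin x$ by U-4, so $\neg U\chi\in B_x\subseteq y$ by (d). Thus every formula $U\chi$ in $y$ is in $x$. Choose $U\psi'\in y$, so that $U\psi'\in x$. Then $N_{\psi'}\phi\in x$ implies $N_{\psi'}\phi\in y$, and (b) gives $C_x\subseteq C_y$.
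\end{proof}

Item (e) is the syntactic counterpart of Fine's observation that Rumsfeld ignorance cannot be known.

For active $x$, let $E_x$ be the set of MCSs that include $D_x$. These are exactly the inactive MCSs that include $B_x$. A formula splits a set of MCSs if it belongs to some but not all of them. Call $H$ \emph{suitable for $x$} if $\emptyset\neq H\subseteq E_x$ and every member of $C_x$ splits $H$.

The set $E_x$ is itself suitable. It is nonempty by (e). A formula that does not split $E_x$ is equivalent modulo $D_x$ to $\top$ or $\bot$, and so is not in $C_x$ by (c).

\begin{definition}
The states of the \emph{canonical model} are the active MCSs, and the pairs $(z,H)$ where $H$ is a set of inactive MCSs and $z\in H$. The \emph{theory} of the state $x$ is $x$, and that of $(z,H)$ is $z$. A variable is true at a state iff it belongs to its theory. The relation is given by:
\begin{itemize}
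\item an active $x$ sees an active $y$ iff $B_x\subseteq y$;
\item an active $x$ sees $(z,H)$ iff $H$ is suitable for $x$;
\item $(z,H)$ sees exactly the states $(z',H)$ with $z'\in H$.
\end{itemize}
\end{definition}

The relation is reflexive by Lemma~\ref{lem.s4}(a). It is transitive by Lemma~\ref{lem.s4}(f), which shows in particular that a set suitable for an active successor of $x$ is suitable for $x$.

\begin{lemma}[Truth Lemma]
A formula is true at a state of the canonical model iff it belongs to the theory of that state.
\end{lemma}

\begin{proof}
By induction, where the only nontrivial case is $U\phi$. At $(z,H)$ it is false by Fact~\ref{fact.basic}(ii), and it is not in $z$.

Let $x$ be active. As $E_x$ is suitable, the theories of the successors of $x$ are exactly the MCSs including $B_x$. By the induction hypothesis, $\phi$ therefore splits $R(x)$ iff neither $\phi$ nor $\neg\phi$ is in $B_x$.

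Suppose $U\phi\notin x$ and $\phi$ splits $R(x)$. Then $\phi\in C_x$, so $\phi$ splits every suitable $H$. By Lemma~\ref{lem.s4}(f), it also splits $R(y)$ for each active successor $y$. So there is no witness, and $x\nvDash U\phi$.

Suppose $U\phi\in x$. By Lemma~\ref{lem.s4}(b) and U-Equ, $\phi$ splits $R(x)$. It remains to find a suitable $H$ not split by $\phi$, for then any $(z,H)$ is a witness. Let $H^+$ and $H^-$ consist of the members of $E_x$ containing $\phi$ and $\neg\phi$, respectively. If one of them is empty, take $H=E_x$. If both are nonempty and neither is suitable, then, as $C_x$ is closed under negation, there are $\theta,\chi\in C_x$ such that $\theta$ belongs to every member of $H^+$ and $\chi$ to no member of $H^-$. Modulo $D_x$, $\theta$ is equivalent to $\phi\lor\theta$, and $\chi$ to $\phi\land\chi$. By Lemma~\ref{lem.s4}(b),(c) and N-Con, $U\phi\notin x$, a contradiction. So $H^+$ or $H^-$ is suitable.
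\end{proof}

Every MCS is the theory of some state; for an inactive $z$, take $(z,\{z\})$. With Prop.~\ref{prop.s4sound} we obtain the following.

\begin{theorem}\label{thm.s4}
$\mathbb{US}4$ is sound and strongly complete for the class of reflexive transitive frames.
\end{theorem}

\section{Applications}\label{sec.app}

We now return to Fine's setting. The \emph{modal cube} consists of the fifteen classes of frames obtained by combining seriality, reflexivity, symmetry, transitivity and Euclideanness. We name them after their normal logics.

\begin{theorem}\label{thm.cube}
Under Fine's semantics, the logic of $U$ alone is as follows.
\begin{itemize}
\item[(i)] Over ${\bf K5}$, ${\bf KD5}$, ${\bf K45}$, ${\bf KD45}$, ${\bf KB5}$ and ${\bf S5}$, it is axiomatized by adding $\neg U\phi$ to propositional logic.
\item[(ii)] Over ${\bf S4}$, $Up$ is satisfiable and the logic is finitely axiomatizable.
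\item[(iii)] Over ${\bf K}$, ${\bf KD}$, ${\bf T}$, ${\bf KB}$, ${\bf KDB}$, ${\bf KTB}$, ${\bf K4}$ and ${\bf KD4}$, no finite calculus whose rules preserve truth in models axiomatizes it.
\end{itemize}
Item (iii) also holds for the eight corresponding classes of proper bi-frames.
\end{theorem}

\begin{proof}
In a Euclidean frame, $sRt$ implies $R(s)\subseteq R(t)$. By Fact~\ref{fact.basic}(ii), $\neg U\phi$ is valid there, and this axiom reduces every formula to a Boolean one. This gives (i). For (ii), $Up$ holds at the root of a reflexive two-element chain whose states disagree on $p$, and Thm.~\ref{thm.s4} gives the axiomatization. In (iii), the first six classes contain all reflexive symmetric frames, and the last two contain all serial transitive frames. The same is true of the corresponding classes of proper bi-frames. Apply Thms.~\ref{thm.sym} and~\ref{thm.trans}.
\end{proof}

Thm.~\ref{thm.s4} also gives the complete logic of the higher-order ignorance that Fine studies. Topologically, it does for the boundary of the boundary what Steinsvold \cite{Ste08} does for the boundary.

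\begin{corollary}\
\begin{itemize}
\item[(i)] For each $n\geq2$, $\mathbb{US}4$ is sound and strongly complete for reflexive transitive frames when $U$ is read as $n$-th order ignorance $I^n$.
\item[(ii)] Read $U$ as $A\mapsto\partial\partial A$, where $\partial$ is the topological boundary. A formula denotes the whole space under every valuation in every topological space iff it is a theorem of $\mathbb{US}4$.
\end{itemize}
\end{corollary}

\begin{proof}
By \cite{Fine18}, ${\bf S4}$ proves $U\phi\lra II\phi$, and $II\phi\lra I^n\phi$ for $n\geq2$. This gives (i). By \cite{MT44}, ${\bf S4}$ is sound and complete for topological spaces when $\Box$ is read as interior, and then $I$ is $\partial$. As ${\bf S4}$ is also the logic of reflexive transitive frames, (ii) follows from (i).
\end{proof}

\section{Concluding words}\label{sec.con}

We have axiomatized Rumsfeld ignorance as a sole primitive, both in Fan's minimal setting and in Fine's ${\bf S4}$. The negative results have a common source. Two states can satisfy the same formulas of $\LU$ while seeing different things, and a predecessor can detect the difference. The predecessor then obeys a law with one disjunct for each possibility, and the number of possibilities is unbounded. In ${\bf S4}$, by contrast, any one unknown unknown determines what is known (Prop.~\ref{prop.s4}), and states without unknown unknowns can be grouped freely into clusters.

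Some questions remain. Our negative results for transitive and for symmetric frames concern rules that preserve truth in models. We do not know whether they extend to all admissible rules, or whether a rule like FRESH gives finite systems there. Under Fan's semantics, we have given no complete system for reflexive proper bi-frames, and have not decided finite axiomatizability for the ${\bf S4}$ or the Euclidean proper bi-frames. It would also be interesting to know which extensions of ${\bf S4}$ retain a finitely axiomatizable logic of unknown unknowns.

\begin{thebibliography}{99}

\bibitem{DY26} Y.~Ding and Y.~Yang. A general theory of propositional modal bundled modalities. arXiv:2603.26268, 2026.

\bibitem{Fan23} J.~Fan. Fitchean ignorance and first-order ignorance: a neighborhood look. arXiv:2309.09451, 2023.

\bibitem{Fan25} J.~Fan. Axiomatizing Rumsfeld ignorance. arXiv:2507.17776, 2025.

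\bibitem{FWD14} J.~Fan, Y.~Wang, and H.~van Ditmarsch. Almost necessary. In \emph{Advances in Modal Logic}, volume~10, pages 178--196, 2014.

\bibitem{FWD15} J.~Fan, Y.~Wang, and H.~van Ditmarsch. Contingency and knowing whether. \emph{The Review of Symbolic Logic}, 8(1):75--107, 2015.

\bibitem{Fine18} K.~Fine. Ignorance of ignorance. \emph{Synthese}, 195(9):4031--4045, 2018.

\bibitem{Gabbay81} D.~M. Gabbay. An irreflexivity lemma with applications to axiomatizations of conditions on tense frames. In U.~M\"onnich, editor, \emph{Aspects of Philosophical Logic}, pages 67--89. Reidel, 1981.

\bibitem{HL04} W.~van der Hoek and A.~Lomuscio. A logic for ignorance. \emph{Electronic Notes in Theoretical Computer Science}, 85(2):117--133, 2004.

\bibitem{Hum95} L.~Humberstone. The logic of non-contingency. \emph{Notre Dame Journal of Formal Logic}, 36(2):214--229, 1995.

\bibitem{Kuhn95} S.~Kuhn. Minimal non-contingency logic. \emph{Notre Dame Journal of Formal Logic}, 36(2):230--234, 1995.

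\bibitem{MT44} J.~C.~C. McKinsey and A.~Tarski. The algebra of topology. \emph{Annals of Mathematics}, 45(1):141--191, 1944.

\bibitem{Monk64} J.~D. Monk. On representable relation algebras. \emph{Michigan Mathematical Journal}, 11:207--210, 1964.

\bibitem{MR66} H.~Montgomery and R.~Routley. Contingency and non-contingency bases for normal modal logics. \emph{Logique et Analyse}, 9:318--328, 1966.

\bibitem{Pizzi07} C.~Pizzi. Necessity and relative contingency. \emph{Studia Logica}, 85(3):395--410, 2007.

\bibitem{Ste08} C.~Steinsvold. A note on logics of ignorance and borders. \emph{Notre Dame Journal of Formal Logic}, 49(4):385--392, 2008.

\bibitem{Zolin99} E.~Zolin. Completeness and definability in the logic of noncontingency. \emph{Notre Dame Journal of Formal Logic}, 40(4):533--547, 1999.

\end{thebibliography}

\end{document}
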